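# Lower Bounds for Homotopic Residual Correction with Truncated Displacements

Claude

*Autonomous unpublished manuscript*

**Summary:** We bound from below the number of homotopic steps needed to invert an $n\times n$ positive definite Toeplitz-like matrix $M$ by Newton's iteration along the trajectory $M+tI$. The displacement $X-Z^TXZ$ of each iterate is compressed by truncating its smallest singular values. We assume exact arithmetic and start each homotopic step from an exact inverse. Under maximal compression, some matrices of displacement rank 6 and condition number at most 2 need $\Omega(n/\log^2n)$ steps, whereas $O(n)$ steps suffice for this class. For a fixed displacement rank $r\ge7$, condition number at most 2, and the best adaptive policy keeping between $r$ and $\ell$ singular values, the worst case takes $n^{\Theta(r/\ell)}$ steps, up to constant factors. The known bound of $O(n\log^3n\log\kappa)$ flops is optimal for these processes under the customary operation count, for $r\ge7$, $2\le\kappa\le n^{0.01}$, and step sizes bounded away from 1. We also prove divergence on well conditioned Toeplitz matrices for every fixed odd $\ell\ge3$ and a range of small step sizes.

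**Key Words:** residual correction, Newton's iteration, homotopic algorithms, displacement rank, compression, lower bounds

**AMS Math. Subject Classification: 65F10, 65Y20, 15B05**

# 1 Introduction

## 1.1 Homotopic residual correction (HRC) processes

Newton's iteration $X\mapsto2X-XMX$ squares the residual $I-XM$. For a Toeplitz-like matrix $M$, a step takes nearly linear time as long as the displacement of $X$ has small rank. This rank tends to grow, and a standard remedy is to keep only the $\ell$ largest singular values of the displacement. We call $\ell$ the *level*. Compression is *maximal* if $\ell$ equals the displacement rank $r$ of $M^{-1}$.

Truncation can destroy convergence. To prevent this, Pan, Kunin, Rosholt, and Cebecioğlu [PKRC02], following [P92], invert $M+tI$ for a decreasing sequence of values $t$, each inverse initializing the next iteration. Their Section 9 quotes the bound
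$$O(n\log^3n\log\kappa+n\log n\log\log(1/\epsilon))\tag{1.1}$$
on the number of flops, for condition number $\kappa$ and output error $\epsilon$. It attributes this bound to a process that compresses maximally throughout and secures convergence by its step sizes. It then suggests optimizing the step sizes and the levels together.

## 1.2 How far the HRC processes can be improved

We determine how much this optimization can yield. Our model uses the operator $X-Z^TXZ$, exact arithmetic, and an exact inverse at the start of each homotopic step, as in the correctness proof of [PKRC02, Section 5]. For large $n=3\cdot2^k$ we prove the following.

a) Under maximal compression, with $r=6$ and $\kappa\le2$, the worst case number of homotopic steps is between $cn/\log^2n$ and $Cn$. So if every Newton step is followed by maximal truncation, no choice of step sizes gives nearly linear time.

b) Fix $r\ge7$, let $\kappa\le2$, and let the levels vary freely between $r$ and $\ell$. The worst case number of steps is between $cn^{r/(32\ell)}$ and $Cn^{2r/\ell}$. Thus levels of order $\log n$ are necessary and sufficient for a bounded number of steps. Levels of order $\log n/\log\log n$ are necessary and sufficient for a polylogarithmic number.

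c) Charge $\rho^2n\log n$ flops for a Newton step at displacement rank $\rho$, and keep the step sizes bounded away from 1. For $r\ge7$ and $2\le\kappa\le n^{0.01}$, no policy with levels at least $r$ improves the first term of (1.1).

d) For each fixed odd level $\ell\ge3$ there are Toeplitz matrices with $\kappa\le2$ on which every step of size between $C_\ell n^{-1/(4\ell-4)}$ and a constant $c_\ell>0$ fails.

In all our examples, failure means that the norms of the iterates tend to infinity. This is needed because [PKRC02] reports runs that converge after the residual norm has grown well above 1.

## 1.3 Related works

Displacement rank is due to [KKM79]. Truncation and the homotopy were introduced in [P92], for which we rely on the account in [PKRC02]; see also the journal paper [PKRK06]. Local convergence under truncation is proved in [PBRZ99] and [PRW02], and in an abstract setting in [HKT08]. Other compression policies are studied in [BM01] and [PVWC04]. Our upper bounds are routine consequences of this local theory.

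Kressner and Luce [KL18] bound the displacement rank of rational functions of a Toeplitz matrix. Their Example 2.2 shows that recovering a matrix from its displacement can magnify the norm by a factor of order $n$ when the generator is a constant vector. We use the same effect. Our task is to show that Newton's iteration itself produces such errors and does not recover from them. We know of no earlier lower bounds of the kinds a)–c).

## 1.4 Organization of the paper

Section 2 contains the model, the upper bounds, and auxiliary results. We prove b) in Section 3, c) in Section 4, a) in Section 5, and d) in Section 6. Section 7 lists what remains open.

# 2 HRC Processes with Truncation

All matrices are real, $\|\cdot\|$ is the 2-norm, $\sigma_j$ is the $j$-th largest singular value, and logarithms are natural. The coordinate vectors are $e_0,e_1,\dots$, and $Z$ is the nilpotent shift, $Ze_i=e_{i+1}$. We take $n=3\cdot2^k$ sufficiently large. We fix $r$ and $\theta_0\in(0,1)$. Unless stated otherwise, the positive constants $c,C$ and those implied by $O$ and $\asymp$ depend only on $r$ and $\theta_0$.

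## 2.1 The model

For square matrices of any size write
$$L(X)=X-Z^TXZ,\qquad L^{-1}(K)=\sum_{j\ge0}(Z^T)^jKZ^j.$$
This is the operator $L_-$ of [PKRC02, Section 4]. For size at most $n$,
$$\|L(X)\|\le2\|X\|,\qquad\|L^{-1}(K)\|\le n\|K\|,\qquad\|L^{-1}(K)\|\le\sum_{i,j}|K_{ij}|.\tag{2.1}$$

To *truncate* a symmetric matrix $Y$ at level $\ell\ge1$, expand $L(Y)=\sum_j\lambda_jv_jv_j^T$ with orthonormal $v_j$ and $|\lambda_1|\ge|\lambda_2|\ge\cdots$. Then replace $Y$ by $Y-L^{-1}(T)$, where $T=\sum_{j>\ell}\lambda_jv_jv_j^T$ is the *tail*. This is the Hermitian form of Approach I of [PKRC02]. Ties may be resolved in any way. The truncation is *lossy* if $T\ne0$.

For $\kappa\ge2$, let $\mathcal M(n,r,\kappa)$ consist of the symmetric $n\times n$ matrices $M$ with spectrum in $[1,\kappa]$ such that $\operatorname{rank}L((M+tI)^{-1})\le r$ for all $t\ge0$. Since $\operatorname{rank}L(B^{-1})=\operatorname{rank}(B-ZBZ^T)$ [KKM79], one can take $r=2$ for Toeplitz matrices.

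The homotopy starts at $t_0=\kappa/\theta_0$. A homotopic step, or *stage*, from $t$ to $t'$, where $0\le t'<t\le t_0$, sets
$$B=M+t'I,\qquad X_0=(M+tI)^{-1},\qquad Y_{i+1}=2X_i-X_iBX_i,$$
and obtains $X_{i+1}$ by truncating $Y_{i+1}$. The level may change with $i$, so delayed compression is included. The *size* of the stage is
$$\theta=\frac{t-t'}{1+t}\ \ge\ \|I-X_0B\|.$$
The stage *converges* if $X_i\to B^{-1}$ and *diverges* if $\|X_i\|\to\infty$.

Let $H(n,r,\ell)$ be the maximum, over $M\in\mathcal M(n,r,2)$, of the least number of convergent stages leading from $t_0$ to $0$ with all levels in $[r,\ell]$. The sizes of any stages leading from $t_0$ to $0$ satisfy
$$\prod_{h\ge1}(1-\theta_h)=\frac1{1+t_0},\qquad\text{and hence}\qquad\sum_{h\ge1}\theta_h\ge\frac23.\tag{2.2}$$

The errors $E_i=B^{-1}-X_i$ and the tails $T_i$ satisfy
$$Y_{i+1}=B^{-1}-E_iBE_i,\qquad E_{i+1}=E_iBE_i+L^{-1}(T_{i+1}).\tag{2.3}$$
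If no earlier truncation was lossy, then $Y_i=\phi_q(M)$ for $q=2^i$, where
$$\phi_q(x)=\frac{1-(\theta y)^q}{x+t'}=\frac1{1+t}\sum_{j=1}^q\theta^{j-1}y^j,\qquad y=y(x)=\frac{1+t}{x+t}.\tag{2.4}$$
Write $\phi_\infty(x)=1/(x+t')$. Compare the sum with its first term and with the infinite series to obtain, for $x\ge1$,
$$\frac1{x+t}\le\phi_q(x)\le1,\qquad\frac1{(x+t)^2}\le-\phi_q'(x)\le1,\qquad|\phi_\infty(x)-\phi_q(x)|\le\theta^q.\tag{2.5}$$

## 2.2 Criteria for convergence and divergence

**Proposition 2.1.** *Let $M\in\mathcal M(n,r,\kappa)$, $q=2^i$, and $\theta^q\le1/(6n(\kappa+t_0))$. The stage converges if its first $i$ levels are at least $qr$ and the others are at least $r$. Consequently*
$$H(n,r,r)\le Cn,\qquad H(n,r,\ell)\le Cn^{2r/\ell}\quad(\ell\ge r).$$

**Proof.** Divided differences in $t$ express $\phi_q(M)$ as a limit of linear combinations of $q$ matrices $(M+\tau I)^{-1}$, $\tau\ge0$. Hence
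$$\operatorname{rank}L(\phi_q(M))\le qr.\tag{2.6}$$
So the first $i$ truncations lose nothing, and $\|E_i\|\le\theta^q$. Since $L(B^{-1})$ has rank at most $r$, every later tail satisfies $\|T_{j+1}\|\le\|L(E_jBE_j)\|$. By (2.1) and (2.3),
$$\|E_{j+1}\|\le3n(\kappa+t_0)\|E_j\|^2,$$
which implies convergence. For the bounds on $H$, take the largest $q=2^i$ with $qr\le\ell$ and use at most $\lceil\theta^{-1}\log(1+t_0)\rceil$ stages. □

**Lemma 2.1.** *If $\|X_i\|>8n$ or $\|L(Y_i)\|>16n$ for some $i$, the stage diverges, whatever its levels are.*

**Proof.** Truncation preserves the norm of the displacement, so $\|X_i\|\ge\|L(Y_i)\|/2\ge\|Y_i\|/(2n)$. Since $B\succeq I$, we have $\|Y_{i+1}\|\ge\|X_i\|^2-2\|X_i\|$. Thus $\|X_i\|>8n$ implies $\|X_{i+1}\|\ge3\|X_i\|$. □

## 2.3 Auxiliary results

Write $[P_0,P_1,P_2]=\sum_{j=0}^2P_j\otimes e_je_j^T$ for the matrix interleaving three blocks of size $n/3$. Since $L(X)_{ij}=X_{ij}-X_{i+1,j+1}$, we have
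$$L[P_0,P_1,P_2]=[P_0-P_1,\ P_1-P_2,\ P_2-Z^TP_0Z],\tag{2.7}$$
$$L^{-1}[0,S,0]=[G,G,G-S]\quad\text{for }G=L^{-1}(S),\tag{2.8}$$
$$L(P\otimes I_N)=L(P)\otimes e_{N-1}e_{N-1}^T.\tag{2.9}$$

**Lemma 2.2.** *Let $\Phi$ be a symmetric circulant or skew-circulant matrix with $\|\Phi\|\le1$ whose eigenvalues have variance $v>0$. Let $e$ be the last coordinate vector. Then $L(\Phi)$ has range $\operatorname{span}(e,\Phi e)$, and its two nonzero eigenvalues have moduli in $[v/2,2]$.*

**Proof.** $L(\Phi)$ vanishes outside its last row and column, where it agrees with $\Phi$. The product of its nonzero eigenvalues is $(e^T\Phi e)^2-\|\Phi e\|^2$. This equals $-v$ because $\Phi$ has an orthonormal eigenbasis with entries of constant modulus. □

**Lemma 2.3.** *Let $A\succeq I$, $\|b\|\le1$, $S=y(A)$, and $K=(Sb,S^2b,\dots,S^qb)$. Then*
$$\phi_q(A)-\phi_q(A+bb^T)=K\Psi K^T,\qquad\|\Psi^{-1}\|\le2q(2+t)^2\theta^{-q}.$$
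*If $q=2$, then $\theta^2/(2+t)^4\le|\det\Psi|\le\theta^2$.*

**Proof.** Put $g=Sb$ and $\delta=1/(1+t+b^TSb)$. The Sherman–Morrison formula gives $\tilde S:=y(A+bb^T)=S-\delta gg^T$. Hence
$$S^j-\tilde S^j=\delta\sum_{i+k=j-1}S^igg^T\tilde S^k.$$
By (2.4), the difference in the lemma equals $\frac\delta{1+t}K\Theta\tilde K^T$. Here $\tilde K=(g,\tilde Sg,\dots,\tilde S^{q-1}g)$, and $\Theta_{ik}$ is $\theta^{i+k}$ for $i+k<q$ and $0$ otherwise.

The nonzero entries of $\Theta^{-1}$ are $\theta^{1-q}$ for $i+k=q-1$ and $-\theta^{-q}$ for $i+k=q$. So $\|\Theta^{-1}\|\le2\theta^{-q}$.

Transpose the displayed identity and apply it to $g$. This gives $K=\tilde KV$, where $V$ is unit triangular with entries of modulus at most 1. Take $\Psi=\frac\delta{1+t}\Theta V^{-T}$. □

# 3 The Number of Homotopic Steps at Arbitrary Levels

The displacement of the inverse in our first example has one small singular value that must not be dropped. Newton's iteration creates transient singular values above it, so any lossy truncation drops it.

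**Example 3.1.** Let $r\ge7$ and $2\le\kappa\le n^{0.01}$. Let $D$ be the power of two with $\kappa\log^2n\le D<2\kappa\log^2n$, and put
$$N=\frac n{3D},\qquad s=\Big\lfloor\frac{r-5}2\Big\rfloor,\qquad\beta=n^{-0.05},\qquad\eta=n^{-0.4}.$$
Let $A$ be the symmetric $D\times D$ circulant matrix with eigenvalues
$$x_k=1+\frac{\kappa\min(k,D-k)}{2D},\qquad0\le k<D.$$
Its constant unit eigenvector $f$ belongs to $x_0=1$. In $\mathbb R^N$, let $h$ be the normalized indicator of the first $N/2$ coordinates, and let $\Pi$ project onto the next $s$ coordinates. Put $w=f\otimes h$ and $M=[M_0,M_1,M_2]$, where
$$M_0=A\otimes I_N,\qquad M_1=M_0+\tfrac14ww^T+\beta e_0e_0^T\otimes\Pi,\qquad M_2=M_1+\eta ww^T.$$

**Theorem 3.1.** *This matrix lies in $\mathcal M(n,r,\kappa)$. There is a constant $c_0\in(0,1/3)$ such that the following holds whenever $q=2^i$ and*
$$(c_0\theta)^q\ge n^{-1/4}.\tag{3.1}$$
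*The rank of $L(\phi_q(M))$ is $5+2sq$, and a stage of size $\theta$ with levels at least $r$ diverges if its first lossy truncation is applied to $\phi_q(M)$.*

**Proof.** The spectrum of $M$ lies in $[1,1+\kappa/4+\beta]\subset[1,\kappa]$ and contains 1. Write $\phi=\phi_q$ and
$$v_0=\phi(1)-\phi(\tfrac54),\qquad v_1=\phi(\tfrac54)-\phi(\tfrac54+\eta),\qquad W=\phi(A)-\phi(A+\beta e_0e_0^T).$$
By (2.7) and (2.9), the three blocks of $L(\phi(M))$ are
$$\begin{gathered}v_0ww^T+W\otimes\Pi,\qquad v_1ww^T,\\-(v_0+v_1)ww^T-W\otimes\Pi+L(\phi(A))\otimes e_{N-1}e_{N-1}^T.\end{gathered}\tag{3.2}$$
The terms in each block have disjoint supports. The rank is therefore $5+2s\operatorname{rank}W$, which is at most $r$ for $q=1$.

*The eigenvalues.* Put $\omega=(\kappa+t_0)^{-2}\ge cn^{-0.02}$. By (2.5),
$$\omega/4\le v_0\le1,\qquad\omega\eta\le v_1\le\eta,\qquad\|W\|\le\beta<v_0.$$
Here we used that a 1-Lipschitz function of symmetric matrices is 1-Lipschitz in the Frobenius norm. The eigenvalues of $\phi(A)$ have variance at least $\omega^2/(8D)$. By Lemma 2.2, the nonzero eigenvalues of $L(\phi(A))$ exceed $n^{-0.06}$ in modulus.

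To bound $\sigma_q(W)$, apply Lemma 2.3 with $b=\sqrt\beta\,e_0$. Identify $p\in\mathbb R^q$ with a polynomial of degree less than $q$. Then
$$\|Kp\|^2=\frac\beta D\sum_ky_k^2\,p(y_k)^2,\qquad y_k=y(x_k).$$
As $k$ runs from $0$ to $D/2$, the nodes $y_k$ decrease from $1$ to at most $1-c_1$, for a constant $c_1\in(0,1/2]$. The decrements are at most $1/\log^2n$. Since (3.1) forces $q\le\log n$, we can select $q$ nodes in $[1/2,1]$ spaced at least $c_1/(2q)$ apart. Lagrange interpolation at these nodes gives
$$\|p\|\le\max|p(y_k)|\sum_{j=0}^{q-1}\frac{(4q/c_1)^{q-1}}{j!\,(q-1-j)!}\le C^q\max|p(y_k)|,$$
where the maximum is over the selected nodes. So $\sigma_q(K)^2\ge c^q\beta/D$. Thus $W$ has rank $q$, and for a sufficiently small constant $c_0$,
$$\sigma_q(W)\ge n^{-0.1}(c_0\theta)^q\ge n^{-0.35}>\eta.$$

*The truncation.* We have shown that $v_1$ is smaller in modulus than every other nonzero eigenvalue in (3.2). At most four eigenvalues have modulus $v_0$ or more, and these are kept. So a lossy truncation has tail $[0,v_1ww^T,0]+T'$, where $\|T'\|\le1$ and $T'$ is supported on $(2s+1)D$ rows and columns. By (2.1) and (2.8), the new iterate is
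$$X=-v_1[G,G,G]+O(n^{0.03}),\qquad G=L^{-1}(ww^T).$$
Here $\|G\|\le n$. Since $w^TZ^jw\ge1/2$ for $j\le N/4$,
$$\|Gw\|\ge w^TGw=\sum_j(w^TZ^jw)^2\ge N/16\ge n^{0.98}.$$

*The next step.* With $B_j=M_j+t'I$ we obtain
$$Y=2X-XBX=-v_1^2[GB_0G,GB_1G,GB_2G]+O(n^{0.64}).$$
The displacement of the main term has first block $v_1^2G(M_1-M_0)G\succeq\frac14v_1^2Gww^TG$. Therefore $\|L(Y)\|\ge cn^{1.12}$, and Lemma 2.1 applies. □

**Corollary 3.1.** *For fixed $r\ge7$ and all $\ell\ge r$,*
$$cn^{r/(32\ell)}\le H(n,r,\ell)\le Cn^{2r/\ell}.$$

**Proof.** Take $\kappa=2$, and let $q$ be the least power of two with $5+2sq>\ell$. Then $2\le q\le\ell/s\le8\ell/r$. If (3.1) holds for $q$, it also holds for smaller powers of two. A lossy truncation then occurs no later than at $\phi_q(M)$, and the stage diverges. So every convergent stage has $\theta<n^{-r/(32\ell)}/c_0$. Apply (2.2) and Proposition 2.1. □

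# 4 The Overall Computational Work

Following the count in [PKRC02, Section 4.2], charge $\rho^2n\log n$ flops for a Newton step whose input has displacement rank $\rho$.

**Theorem 4.1.** *Consider convergent stages leading from $t_0$ to $0$ for the matrix of Example 3.1, with levels at least $r$ and sizes at most $\bar\theta<1$. Their total charge is at least*
$$c(1-\bar\theta)\,n\log^3n\log\kappa.$$
*This holds even if we charge only the first Newton step of each stage and the steps whose input has residual norm at least $n^{-1/4}$.*

**Proof.** For a stage of size $\theta$ put
$$Q=\frac{\log n}{4\log(1/(c_0\theta))}.$$
If $Q\ge1$, let $q=2^i$ be the largest power of two not exceeding $Q$. By Theorem 3.1, convergence forces $X_i=\phi_q(M)$. This matrix has displacement rank $5+2sq>Q$ and residual norm $\theta^q\ge n^{-1/4}$. If $Q<1$, the displacement rank of $X_0$ exceeds $Q$.

In both cases the stage is charged at least $Q^2n\log n\ge c\theta n\log^3n$. Finally, (2.2) gives $\sum_h\theta_h\ge(1-\bar\theta)\log(1+t_0)$. □

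**Remark 4.1.** Delayed compression attains this order. In Proposition 2.1 take $\theta\le1/2$ and $q\asymp\log n$, and use $O(\log\kappa)$ stages. By (2.6), each stage costs $O(n\log^3n)$ flops, followed by quadratically convergent steps at level $r$ that cost $O(n\log n)$ each.

# 5 The Number of Homotopic Steps under Maximal Compression

We now obtain the sharp exponent of $n$ for $\ell=r=6$. This time the displacement of the inverse has no small nonzero singular values. Instead, each truncation magnifies the error almost $n$ times and restores its shape, so that the next truncation does the same.

**Example 5.1.** Let $\kappa=2$ and
$$N=n/6,\qquad\xi=\exp(-\log^2n),\qquad\rho=\xi^{1/N},\qquad\nu=\frac2{1-\rho^2}\asymp\frac n{\log^2n}.$$
Let $h$ be the unit vector proportional to $(1,\rho,\dots,\rho^{N-2},0)^T$, and put
$$U=h\otimes\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad w=\begin{pmatrix}1\\2\end{pmatrix}.$$
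For a sufficiently small constant $\alpha=\alpha(\theta_0)>0$ define
$$A_0=0,\qquad A_1=\alpha\operatorname{diag}(1,2),\qquad A_2=A_1+\alpha^2ww^T,$$
$$M=I+[UA_0U^T,UA_1U^T,UA_2U^T].$$

**Theorem 5.1.** *This matrix lies in $\mathcal M(n,6,2)$. For $0\le t\le t_0$, the displacement $L((M+tI)^{-1})$ has six singular values in $[c,2]$. At level 6, every stage of size $\theta\ge C(\log^2n)/n$ diverges. Consequently*
$$cn/\log^2n\le H(n,6,6)\le Cn.$$

The proof takes the rest of this section. The constant $c'$ and the constants in $O(\alpha)$ and $O(\alpha^3)$ are independent of $\alpha$. The others may depend on it.

## 5.1 Reduction to 2 × 2 blocks

For a scalar $a$ and $2\times2$ matrices $P_0,P_1,P_2$, let $\langle a;P_0,P_1,P_2\rangle$ interleave the blocks $a(I-UU^T)+UP_jU^T$. We call this a *model matrix*. Model matrices multiply componentwise, and $B=\langle\mu;B_0,B_1,B_2\rangle$ with $\mu=1+t'$ and $B_j=\mu I+A_j$.

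We have $Z^T(h\otimes e_1)=h\otimes e_0$ and $Z^T(h\otimes e_0)=\rho h\otimes e_1+O(\xi)$. Hence $Z^TU=UJ+O(\xi)$, where
$$J^2=\rho I,\qquad J=\operatorname{diag}(1,-1)+O(1/\nu).$$
The last coordinate vector $e$ satisfies $U^Te=0$. For $P=\langle a;P_0,P_1,P_2\rangle$, (2.7) gives
$$L(P)=[UD_0U^T,\ UD_1U^T,\ UD_2U^T+aee^T]+O(\xi\|P_0-aI\|),\tag{5.1}$$
where
$$D_0=P_0-P_1,\qquad D_1=P_1-P_2,$$
$$D_2=(P_2-aI)-J(P_0-aI)J^T=P_2-P_0+O(\|P_0-aI\|/\nu).$$
We refer to $a$ and the eigenvalues of $D_0,D_1,D_2$ as the *seven eigenvalues*.

For a function of $M$ we have $P_0=aI$, so the error terms vanish. For $(M+tI)^{-1}$ the blocks $D_j$ have ranks $2,1,2$, and they and $a$ depend continuously on $t$ and not on $n$. This proves the first two claims of the theorem.

For a symmetric $2\times2$ matrix $S$ with diagonal part $\operatorname{diag}S$, put
$$\Sigma(S)=\frac{S+JSJ^T}{1-\rho^2}=\nu\operatorname{diag}S+O(\|S\|).$$
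Then $\Sigma(S)-J\Sigma(S)J^T=S$. By (2.1) and (2.8),
$$L^{-1}[0,USU^T,0]=\langle0;\Sigma(S),\Sigma(S),\Sigma(S)-S\rangle+O(n^2\xi\|S\|).\tag{5.2}$$

Define the *ideal process* on model matrices, starting from $X_0$. After each Newton step, it takes the term $S=\lambda uu^T$ of smaller modulus in the eigendecomposition of $D_1$ and subtracts the model matrix in (5.2). Its scalar component is always $a=\phi_{2^i}(1)\in[c',1]$.

Call an ideal step *regular* if its input has norm $O(n)$ and the moduli of the other six eigenvalues exceed $|\lambda|$ by a fixed positive constant. Suppose the actual and ideal iterates differ by $d$ before a regular step, with $d$ below a suitable negative power of $n$. By (5.1), (5.2), and the $\sin\Theta$ theorem [DK70], they differ by at most $n^C(d+\xi)$ after it.

After $O(\log\log n)$ regular steps, the difference is therefore at most $n^{O(\log\log n)}\xi$. This is smaller than every fixed negative power of $n$, and we call such quantities *negligible*.

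## 5.2 Growth of the error

Say that an ideal error $E$ has *type* $\gamma>0$ if
$$E=\langle0;\Gamma,\Gamma,\Gamma\rangle+F,\qquad\|F\|\le\gamma\nu^{-3/4},$$
where $\Gamma=\operatorname{diag}(\gamma_1,\gamma_2)$, $|\gamma_1|=\gamma$, and $3\le\gamma_1/\gamma_2\le5$. Put $u_*=(2,-1)^T/\sqrt5$. This vector is orthogonal to $w$, and its squared entries have ratio 4.

*The first step.* For $Y_1=\phi_2(M)$, the eigenvalues of $D_0$ and $D_2$ have moduli at least $c'\alpha$, while
$$D_1=\alpha^2|\phi_2'(1)|\,ww^T+O(\alpha^3).$$
So the step is regular and $u=u_*+O(\alpha)$.

Apply Lemma 2.3 with $A=I+A_1$ and $b=\alpha w$. Since $w$ is not an eigenvector of $A_1$, we get $|\det D_1|\asymp\theta^2$, and hence $|\lambda|\asymp\theta^2$. Also $\|E_0BE_0\|\le\theta^2$. By (2.3) and (5.2), the new error has a type $\gamma\asymp\nu\theta^2$, with $\Gamma=\nu\lambda\operatorname{diag}(uu^T)$.

*The later steps.* Suppose the error has type $\gamma=O(\nu)$. Write $B_1^{-1}-B_2^{-1}=gg^T$, where $g=\alpha\mu^{-1}(w+O(\alpha))$. Up to terms $O(\gamma^2\nu^{-3/4})$, the next Newton step has
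$$\begin{aligned}D_0&=B_0^{-1}-B_1^{-1}+\Gamma A_1\Gamma,\\D_1&=gg^T+\alpha^2\Gamma ww^T\Gamma,\\-D_2&=B_0^{-1}-B_2^{-1}+\Gamma A_2\Gamma.\end{aligned}\tag{5.3}$$
The first and third right-hand sides are at least $c'\alpha(1+\gamma^2)I$.

The lines spanned by $g$ and $\Gamma w$ meet at an angle between $25^\circ$ and $45^\circ$. Computing the trace and determinant of the second right-hand side, we find that its smaller eigenvalue is of order $\min(1,\gamma^2)$. It is also at most $\|g\|^2$ and at most half of the larger one.

Thus, if $\gamma^2\le\nu^{2/3}$, the step is regular and
$$\lambda\asymp\min(1,\gamma^2).\tag{5.4}$$
If moreover $\gamma\le\alpha$, then $u=u_*+O(\alpha)$. As in the first step, the new error has a type $\gamma'\asymp\nu\gamma^2$.

Choose $c_2>0$ so that the first type is at least $c_2\nu\theta^2$ and always $\gamma'\ge c_2\nu\gamma^2$. Let $\theta\ge2/(c_2\nu)$. While the recursion applies, the type after $i$ steps is at least $2^{2^i}/(c_2\nu)$. After $O(\log\log n)$ regular steps, we reach a type with $\alpha<\gamma\le C\nu$.

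## 5.3 Divergence

We claim that the next actual iterate has the form
$$X=-\langle0;Q_0,Q_1,Q_2\rangle+o(\tau),\qquad Q_j=\Gamma B_j\Gamma+\Gamma',\tag{5.5}$$
where $\Gamma'$ is diagonal and $\tau:=\gamma^2+\|\Gamma'\|\ge\nu^{2/3}$.

If $\gamma^2\le\nu^{2/3}$, this follows from (5.2) and (5.4), with $\|\Gamma'\|\asymp\nu$.

Let $\gamma^2>\nu^{2/3}$. One of the seven eigenvalues is $a\le1$, so the tail has norm at most 2. By (5.3), the eigenvalues of $D_0$ and $D_2$ have moduli at least $c\gamma^2$, so their eigenvectors contribute negligibly to the tail. Up to a negligible term, the tail is therefore $[0,USU^T,0]$ with $\|S\|\le2$, plus a bounded matrix confined to the last row and column. By (2.1), the latter changes the iterate by $O(\sqrt n)=o(\tau)$. So (5.5) holds with $\Gamma'=\nu\operatorname{diag}S$.

Next we show that
$$\|Q_0B_0Q_0-Q_1B_1Q_1\|+\|Q_1B_1Q_1-Q_2B_2Q_2\|\ge c\tau^2.\tag{5.6}$$
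By homogeneity we may take $\tau=1$. If we allow $\Gamma=0$, the parameters $\mu,\Gamma,\Gamma'$ range over a compact set. It suffices to show that the two differences cannot both vanish.

Suppose they do. If $\Gamma=0$, then $\Gamma'A_1\Gamma'=0$, so $\Gamma'=0$, contrary to $\tau=1$. Otherwise write $Q_1=\operatorname{diag}(\gamma_1^2\chi_1,\gamma_2^2\chi_2)$. The first equation gives $\mu(\chi_k-k\alpha)^2=(\mu+k\alpha)\chi_k^2$, that is,
$$\chi_k=\frac{k\alpha}{1\pm\sqrt{1+k\alpha/\mu}},\qquad k=1,2.$$
Up to a factor $1+O(\alpha)$, this is $k\alpha/2$ or $-2\mu$. In all cases $\chi_2/\chi_1<3$.

Now take $x\ne0$ orthogonal to $\Gamma w$. Then $Q_2x=Q_1x$, and the second equation gives $w^TQ_1x=0$. So $Q_1w$ is parallel to $\Gamma w$, which means $\chi_2/\chi_1=\gamma_1/\gamma_2\ge3$. This contradiction proves (5.6).

By (2.7), (5.5), and (5.6),
$$\|L(2X-XBX)\|\ge c\tau^2\ge c\nu^{4/3}>16n.$$
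The stage diverges by Lemma 2.1. The bounds on $H(n,6,6)$ follow from (2.2) and Proposition 2.1. □

# 6 Divergence for Toeplitz Matrices

For the following Toeplitz matrix, the transient eigenvalues of the displacement come in nearly opposite pairs, and an odd level separates a pair. Constants in this section may depend on $\ell$.

**Example 6.1.** Fix an odd $\ell\ge3$. Let $q$ be the least power of two with $2q>\ell$, so that $2\le q\le\ell-1$. Put $D=4q$, $N=n/D$, and $e=e_{D-1}$. Let $\Xi=Z^T-ee_0^T$ be the $D\times D$ skew-circulant shift, and define
$$A=\tfrac32I+\tfrac18(\Xi+\Xi^T),\qquad M=A\otimes I_N+\tfrac1{4n}\mathbf 1\mathbf 1^T.$$
Then $M$ is a Toeplitz matrix in $\mathcal M(n,2,2)$.

**Theorem 6.1.** *For this matrix, every stage performed at the constant level $\ell$ diverges if its size satisfies $C_\ell n^{-1/(4\ell-4)}\le\theta\le c_\ell$.*

If the theorem were false, there would be a sequence of non-divergent stages with
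$$n\to\infty,\qquad\theta\to0,\qquad n\theta^{4q}\to\infty.\tag{6.1}$$
We derive a contradiction. All objects below are indexed by this sequence, constants may depend on it, and we pass to subsequences freely.

## 6.1 Truncation at an odd level

Identify $v\in\mathbb R^n$ isometrically with the step function $\sqrt n\,v_{\lfloor nx\rfloor}$ in $L^2[0,1]$. A bounded sequence of vectors is

- *smooth* if it is relatively compact in $L^2$;
- *thin* if $\|v\|_1=o(\sqrt n)$;
- *tame* if it is the sum of a smooth and a thin sequence.

Thin sequences tend weakly to zero, so their inner products with smooth ones tend to zero.

A sequence of matrices is *tame* if it is a sum of boundedly many terms $uv^T$ with tame factors. It is *mixed* if, in addition, each term has a smooth factor. Matrices of bounded rank and norm $o(1)$ are mixed. We use three facts.

**(A)** *Let $L(G)$ be tame. Then $Gx/n$ is smooth if $\|x\|$ is bounded, and $Gx/\sqrt n$ is smooth if $\|x\|_1$ is bounded.*

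Indeed, $L^{-1}(uv^T)=\mathcal H(u)\mathcal H(v)$ for the Hankel matrices $\mathcal H(u)=(u_{i+j})$, where entries beyond the range are zero. We have
$$\|\mathcal H(v)x\|\le\min(\|v\|_1\|x\|,\ \|v\|\,\|x\|_1).$$
So it suffices to show that $\mathcal H(u)z/\sqrt n$ is smooth for tame $u$ and $\|z\|\le1$. The thin part of $u$ contributes $o(1)$. The smooth part contributes an absolutely convex combination of its translates, and these combinations stay in a compact set.

**(B)** *If $L(G)$ is bounded and $\|G\|=o(n)$, then $x^TL(G)x\to0$ for smooth $x$.*

If $x$ samples a $C^1$ function vanishing at $0$ and $1$, then $\|Zx-x\|=O(1/n)$, so $x^TL(G)x=O(\|G\|/n)$. Such functions are dense in $L^2$.

**(C)** *If $G$ is symmetric and $K=L(G)$ is tame, then $L(GBG)/n$ is mixed.*

This follows from (A) and the identity
$$L(GBG)=KBG+GBK-KBK-Z^TG(B-ZBZ^T)GZ,$$
because $B-ZBZ^T=e_0b^T+be_0^T$ with $\|b\|_1=O(1)$.

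**Lemma 6.1.** *Let $L(Y)=P+\Lambda K$, where $P$ and $K$ are symmetric, $K$ is mixed, and $n\Lambda\to\infty$. Assume either that $P=0$, or that $\Lambda\to0$ and $P$ has exactly two nonzero eigenvalues, of order 1 in modulus, with unit eigenvectors of bounded 1-norm. Let $\Pi$ be the orthogonal projector onto $\ker P$. Truncate $Y$ at level $\ell$, with result $X$ and tail $T$.*

*Along a subsequence, $T/\Lambda$ is tame. Moreover, $\|X\|\ge cn\Lambda$ if either $\|Y\|/(n\Lambda)$ or $\sigma_{\ell-\operatorname{rank}P}(\Pi K\Pi)$ is bounded away from zero.*

**Proof.** Set aside the $\operatorname{rank}P$ leading eigenpairs of $L(Y)$, and write the others as $(\Lambda\lambda_j,v_j)$. If $P\ne0$, the projector $\Pi'$ onto the span of the $v_j$ equals $\Pi+O(\Lambda)$, so $\Pi'P\Pi'=O(\Lambda^2)$. In both cases
$$\sum_j\lambda_jv_jv_j^T=\Pi K\Pi+o(1).\tag{6.2}$$
The matrix $\Pi K\Pi$ is mixed, since $(I-\Pi)x$ is thin for bounded $x$ and is $o(1)$ for smooth $x$.

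Only boundedly many $\lambda_j$ are nonzero, and we may assume that they converge. If the limit is nonzero, then $v_j$ is tame by (6.2). Otherwise the term is $o(1)$. So $T/\Lambda$ is tame.

The truncation keeps $\ell-\operatorname{rank}P$ terms of (6.2), an odd number. If a kept $\lambda_j$ tends to zero, then $T=o(\Lambda)$ and the hypothesis on $\Pi K\Pi$ fails. The claim then follows from $\|X\|\ge\|Y\|-o(n\Lambda)$.

Otherwise each kept $v_j$ is a thin sequence plus one converging to some $p_j\in L^2$. Suppose $\sum a_jp_j=0$, where the sum is over the kept indices with $\lambda_j$ of one sign. Then $v=\sum a_jv_j$ is thin, so
$$\sum a_j^2\lambda_j=v^T\Pi K\Pi v+o(1)\to0.$$
Hence all $a_j$ vanish. (A similar independence argument is classical for overdamped eigenvalue problems [D55].)

It follows that the sum of $(\lim\lambda_j)\,p_j\otimes p_j$ over all kept indices is a difference of two positive semidefinite operators of different ranks. So it is nonzero, and $x^T(K-T/\Lambda)x$ has a nonzero limit for some smooth $x$. By (B), $\|L^{-1}(K-T/\Lambda)\|\ge cn$. Finally,
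$$X=L^{-1}(P)+\Lambda L^{-1}(K-T/\Lambda),$$
and $L^{-1}(P)$ is bounded by (2.1). □

## 6.2 Proof of Theorem 6.1

Let $f\in\mathbb R^D$ and $u\in\mathbb R^N$ be the positive constant unit vectors. Put
$$V_0=I_D\otimes e_{N-1},\qquad V_1=I_D\otimes u,\qquad\Delta=I_D-Z^T.$$
For a function $\psi$, put $P_\psi=L(\psi(A))$ and $W_\psi=\psi(A)-\psi(A+ff^T/4)$. Then
$$\psi(M)=\psi(A)\otimes I_N-V_1W_\psi V_1^T,\qquad Z^TV_1=V_1-N^{-1/2}V_0\Delta.$$
Therefore
$$L(\psi(M))=V_0P_\psi V_0^T-\frac{V_0\Delta W_\psi V_1^T+V_1W_\psi\Delta^TV_0^T}{\sqrt N}+\frac{V_0\Delta W_\psi\Delta^TV_0^T}N.\tag{6.3}$$
For $\psi=\phi_j$, $1\le j\le\infty$, abbreviate the subscript to $j$. By Lemma 2.2, $P_j$ has two nonzero eigenvalues, of order 1 in modulus. Let $\Pi_j$ be the orthogonal projector onto its kernel. We first show that
$$c\theta^q\le\sigma_{q-1}(\Pi_q\Delta W_q)\le\|\Pi_q\Delta W_q\|\le C\theta^q.\tag{6.4}$$

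We have $\Delta=I-\Xi-ee_0^T$ and $(I-\Xi)f=2e/\sqrt D$, and $\Xi$ commutes with $A$. So $\Delta\psi(A)f$ equals $2\psi(A)e/\sqrt D$ modulo $e$. The range of $W_\infty$ is spanned by $\phi_\infty(A)f$, and hence $\Pi_\infty\Delta W_\infty=0$. The upper bound now follows from (2.5).

The matrix $A$ has $2q$ distinct eigenvalues, and $e$ has a nonzero component in each eigenspace. So $e,Se,\dots,S^qe$ are independent for $S=y(A)$. Hence $\Delta Sf,\dots,\Delta S^qf$ are independent modulo $e$, uniformly in $t\in[0,t_0]$. By Lemma 2.3,
$$\sigma_q((I-ee^T)\Delta W_q)\ge c\theta^q.$$
The projector $\Pi_q$ removes just one more direction, which gives the lower bound in (6.4).

We now follow three truncations, at the scales
$$\Lambda_0=\theta^q/\sqrt n,\qquad\Lambda_1=n\Lambda_0^2=\theta^{2q},\qquad\Lambda_2=n\Lambda_1^2.$$
By (6.1), $1/n=o(\Lambda_0)$, $n^{-1/2}=o(\Lambda_1)$, $\Lambda_1\to0$, and $\Lambda_2\to\infty$.

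*First truncation.* By (2.6), the stage reaches $Y=\phi_q(M)$ without loss. Write $\Delta W_q=P_qQ+\Pi_q\Delta W_q$ with $Q$ bounded. Put $\tilde V=V_0-N^{-1/2}V_1Q^T$ and $P=\tilde VP_q\tilde V^T$. By (6.3),
$$L(Y)=P-N^{-1/2}\big(V_0\Pi_q\Delta W_qV_1^T+\text{transpose}\big)+O(1/n)=P+\Lambda_0K,$$
where $K$ is mixed. The columns of $\tilde V$ have bounded 1-norm and are asymptotically orthonormal, so $P$ is as in Lemma 6.1.

Since $V_0^TV_1=o(1)$, we have $\Pi K\Pi=K+o(1)$. By (6.4), this matrix has at least $2(q-1)>\ell-2$ singular values bounded away from zero. The lemma yields $X=\phi_q(M)-F$, where $L(F)/\Lambda_0$ is tame and $\|F\|\ge cn\Lambda_0$.

*Second truncation.* With $R=I-B\phi_q(M)=(\theta y(M))^q$, the next Newton step gives
$$Y'=\phi_{2q}(M)-RF-FR-FBF,\qquad\|Y'\|\ge cn\Lambda_1.$$
By (C), $L(FBF)/\Lambda_1$ is mixed. Next,
$$L(RF)=L(R)F+Z^TRZ\,L(F)-Z^TRe_0e_0^TFZ.$$
By (6.3), $L(R)/\theta^q$ is a sum of boundedly many rank-one terms whose factors have bounded 1-norm. Also $\|Re_0\|_1=O(\theta^q)$. Since $\theta^q\sqrt n\,\Lambda_0=\Lambda_1$, fact (A) shows that $L(RF)/\Lambda_1$ is mixed. So is its transpose $L(FR)/\Lambda_1$.

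Thus $L(Y')=V_0P_{2q}V_0^T+\Lambda_1K'$ with $K'$ mixed. The lemma gives an iterate $X'$ with $\|X'\|\ge cn\Lambda_1$.

*Third truncation.* Put $E=B^{-1}-X'$. The last tail divided by $\Lambda_1$ is tame, and $\|P_\infty-P_{2q}\|\le2\Lambda_1$. Together with (6.3), this shows that $L(E)/\Lambda_1$ is tame.

For $Y''=B^{-1}-EBE$ we have $\|Y''\|\ge cn\Lambda_2$, and $L(Y'')/\Lambda_2$ is mixed by (C). The lemma with $P=0$ gives $\|X''\|\ge cn\Lambda_2$, which eventually exceeds $8n$. By Lemma 2.1 these stages diverge, a contradiction. □

# 7 Conclusion

In the model of Section 2.1, a bounded level forces polynomially many homotopic steps on some well conditioned Toeplitz-like matrices, and maximal compression forces almost $n$ steps. Delaying compression until the displacement rank has order $\log n$ attains the first term of (1.1). Under the assumptions of Theorem 4.1, this is optimal.

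These are asymptotic worst case results, so they are compatible with the tests in [PKRC02], where $n\le350$. They do not cover compression by substitution, other displacement operators, or stages stopped at a coarse tolerance.

For Toeplitz inputs our result is partial. Theorem 6.1 leaves open the steps larger than $c_\ell$ and the even levels, including the level 2 used in the tests. The constant in the exponent of Corollary 3.1 is also open.
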